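# Ensembles of approximate reducts beyond NP: a dichotomy for voting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting an optimal team from the approximate reducts of a decision table is known to be NP-hard. It is proved that, for the predictive quality measure and a given testing table, this problem is $\Sigma_2^p$-hard for every voting method that respects unanimous votes, every team quality function and every rule filtering threshold, already with two decision classes. The exact complexity is then found for all monotone voting methods, with a fixed number of classes, that are defined by polynomial inequalities and congruences in the numbers of votes. If the number of votes needed to overcome an opposition, when it can be overcome, grows sublinearly, then deciding whether some team classifies the whole testing table properly is $\Sigma_2^p$-complete. Otherwise it is $\mathrm{NP}^{\mathrm{PP}}$-complete. Optimizing accuracy and then team size is complete for $\Theta_3^p$ and $\mathrm{P}^{\mathrm{NP}^{\mathrm{PP}}}$, respectively. Plurality voting belongs to the second case, even for classical reducts.

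**Keywords:** Rough sets, approximate reduct, voting, computational complexity.

## 1. Introduction

A *reduct* [9], [10] is a minimal set of attributes that determines the decision, and every reduct yields a rule-based classifier. Wróblewski [16] replaced reducts by *approximate reducts*, the local maxima of a quality measure, and let a team of the resulting classifiers vote. His Theorem 3.1 states that selecting an optimal team is NP-hard whenever the rule filtering threshold $\alpha$ is positive. NP-hardness is also known for pruning boosted ensembles [13], for smallest decision committees [8] and, closest to our subject, for simplest ensembles of decision bireducts [11]. We know of no published lower bound above NP for the problem of [16], and of no classification of its voting methods.

Our approach uses two features of the problem that a reduction from set covering does not reach. First, being an approximate reduct is a condition on all subsets and supersets, so it can express a universal quantifier. Second, a table may have exponentially many approximate reducts, and some voting methods allow a small testing table to count them.

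The main results are Theorems 3.1, 4.1 and 4.2, all for the predictive quality measure of [16]. Theorem 3.1 raises NP-hardness to $\Theta_3^p$-hardness, and hence $\Sigma_2^p$-hardness, under the assumptions of [16] on voting and team quality. It includes $\alpha=0$ and two decision classes. Theorem 4.1 gives matching upper and lower bounds for monotone, polynomial-time methods based on vote counts, under growth conditions on the number of votes needed to win. Theorem 4.2 turns these bounds into a dichotomy for methods defined by polynomial inequalities and congruences. In particular, under plurality voting the problem is hard for the whole polynomial hierarchy.

Two points about scope should be made. The team is chosen from *all* approximate reducts of the training table, which is the pool determined in the proof in [16]. If the candidates are listed in the input and voting is efficient, the decision problem is in NP. Also, the theorem of [16] is worded for an arbitrary quality measure, but some restriction is necessary: for a constant measure, the empty set is the only approximate reduct.

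## 2. Approximate reducts

The definitions follow [16]. An integer $c\ge2$ and a rational $\alpha\in[0,1]$ are fixed throughout. A training table is $\mathbb A=(U,A\cup\{d\})$, with $|U|\ge2$ and decision values $0,\dots,c-1$.

A set $R\subseteq A$ divides $U$ into *$R$-classes* of objects that agree on $R$. Each class generates a rule pointing to its most frequent decision, with ties broken in a fixed order. The rule is kept if this decision has relative frequency at least $\alpha$ in the class. The kept rules form the set $Rul_{R,\alpha}$, and $n(r)$ is the number of training objects classified properly by a rule $r$.

**Definition 2.1.** The **predictive quality measure** is
$$Q(R)=\Big(\prod_{i=0}^{c-1}\frac{P_i}{P_i+N_i}\Big)^{1/c}\cdot\Big(1-\prod_{r\in Rul_{R,\alpha}}\Big(1-\frac{n(r)-1}{|U|-1}\Big)\Big),\tag{1}$$
where $P_i$ and $N_i$ count the training objects with decision $i$ that the rules classify properly and wrongly. We read $0/0$ as $0$. The **classical measure** equals $|A|-|R|$ if $R$ is a reduct, and $0$ otherwise.

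**Definition 2.2.** A set $R$ is an **approximate reduct** if $Q(R')<Q(R)$ for all $R'\subsetneq R$, and $Q(R'')\le Q(R)$ for all $R''\supsetneq R$.

Unless stated otherwise, $Q$ is the predictive measure. Values of either measure can be compared in polynomial time, so recognizing approximate reducts is in coNP.

An approximate reduct $R$ acts as an **agent**. On a given object it votes for the decision of the matching rule in $Rul_{R,\alpha}$, and it abstains if there is none. These are the agents of the hardness proof in [16]. The heuristics described there for joining rules and for using nearest rules are not considered.

Our tables are assembled from **blocks**. A block is given by a list $(B_1,d_1),\dots,(B_l,d_l)$ with $B_j\subseteq A$. It has a *reference vector* $z$ of attribute values and training objects $u_1,\dots,u_l$. The object $u_j$ has decision $d_j$, agrees with $z$ on $B_j$, and takes values of its own on all other attributes. Different blocks share no attribute values. Thus, for $R\ne\emptyset$:

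$(*)$ The objects $u_j$ with $R\subseteq B_j$, if there are any, form one $R$-class, and they are the only training objects matching $z$ on $R$. Every other object of the block is alone in its class.

For $H\subseteq A$, let $\nu_H(R)=1$ if $R\cap H=\emptyset$, and $\nu_H(R)=0$ otherwise. The following lemma lets us prescribe how $Q$ orders the sets of attributes.

**Lemma 2.1.** *Let a cost $g(R)=w+\sum_H w_H\nu_H(R)$ be given, where the listed sets $H$ are nonempty and the integers $w_H$ are written in unary. Let a list of blocks, called probes, also be given. One can construct in polynomial time a table that contains the probes, in which $(*)$ holds for them, and such that for all nonempty $R,R'$:*

*a) $Q(\emptyset)=0<Q(R)$;*

*b) $g(R)>g(R')$ implies $Q(R)<Q(R')$;*

*c) outside the probes, an $R$-class with more than one decision exists iff $R$ misses some $H$ with $w_H>0$, and every such class contains all $c$ decisions equally often.*

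**Proof:**
Put $s(R)=\sum_{r\in Rul_{R,\alpha}}(n(r)-1)$. We use two kinds of blocks.

A *reward block* for $H$ has the list $(A\setminus H,0),(A\setminus H,0)$. It contributes $\nu_H(R)$ to $s(R)$.

A *penalty block* for $H$ has the list $(A\setminus H,0),\dots,(A\setminus H,c-1)$, and each of its objects is then duplicated. If $R$ meets $H$, the block splits into $c$ classes of two identical objects and contributes $c$. Otherwise it is a single class, which contributes $1$ if $\alpha\le1/c$ and $0$ if $\alpha>1/c$. Its contribution is therefore $c-\kappa\nu_H(R)$, where $\kappa\in\{c-1,c\}$ depends only on $\alpha$ and $c$.

Let $V$ be the number of objects in the probes, and put $\lambda=\kappa(V+1)$. Besides the probes, take $\lambda|w_H|$ reward blocks for each $w_H<0$ and $\lambda w_H/\kappa$ penalty blocks for each $w_H>0$. Add one reward block for the empty set. Let $E$ be the number of objects so far. Finally, for each decision add $D=3E^2$ one-object blocks. Property c) is immediate.

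For $R\neq\emptyset$ we have $1\le s(R)\le E$ and
$$s(R)=\text{const}-\lambda g(R)+e(R),$$
where $e(R)\in[0,V]$ is the contribution of the probes. Hence $g(R)>g(R')$ implies $s(R')\ge s(R)+1$.

Since $P_i\ge D$ and $N_i\le E$, the first factor of (1) lies in $[1-E/D,1]$. Put $x=s(R)/(|U|-1)\le E/D$. The second factor lies in $[x-x^2,x]$, by the Bonferroni inequalities. Therefore
$$s(R)-1<s(R)(1-E/D)^2\le(|U|-1)\,Q(R)\le s(R).$$
This gives b) and $Q(R)>0$.

The empty set generates a single rule. If that rule is removed, the second factor of (1) vanishes. If it is kept, some $P_i$ is zero and the first factor vanishes. □

## 3. Optimal set of classifying agents

An instance consists of a training table and a testing table with $m\ge1$ objects over the same attributes. A **team** $T$ is a set of approximate reducts of the training table. Different reducts count as different agents, even if they vote alike.

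A **voting method** $\Phi$ maps the votes on an object to a decision, or leaves the object unrecognized. As in [16], we require that $\Phi$ returns $v$ whenever at least one vote is cast and all votes cast are for $v$. If no vote is cast, the object is unrecognized.

Let $p(T)$ and $e(T)$ be the numbers of testing objects classified properly and wrongly. A **team quality function** $S$ satisfies the two conditions of [16]:

- among teams with equal $e$, a larger $p$ gives a larger $S$;
- among teams with equal $p$ and $e$, a team has larger $S$ iff it is smaller.

The standard example is $S_0(T)=p(T)+1/(|T|+2)$, which puts accuracy first and size second. A team with $p(T)=m$ is called **perfect**. We study two problems:

- PERFECT$(\Phi)$: decide whether a perfect team exists.
- OPT$(\Phi,S)$: compute $p(T)$ and $|T|$ for some team $T$ maximizing $S$.

The class $\Theta_3^p$ consists of the languages decidable in polynomial time with $O(\log)$ queries to a $\Sigma_2^p$ oracle. We call OPT *hard* for a class if every language of the class is decidable in polynomial time with one call to OPT. We call it *complete* if it is also computable in polynomial time with the oracle access that defines the class.

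The following published facts will be used.

- **(F1)** Deciding $\exists x\,\forall y\ \neg\varphi(x,y)$ for a 3-CNF $\varphi$ is $\Sigma_2^p$-complete [12].
- **(F2)** Every language in $\mathrm{NP}^{\mathrm{PP}}$ has the form $\{w:\exists x\ \Pi(w,x)\}$, with $|x|$ polynomial and $\Pi\in\mathrm{PP}$ [15].
- **(F3)** $\mathrm{PH}\subseteq\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\mathrm{PP}}$ [14]. By binary search, the strings of a given length with a $\mathrm P^{\mathrm{NP}}$ property can therefore be counted in polynomial time with a PP oracle.

We also use an argument of Krentel [5]. Let a clocked oracle machine ask exactly $\ell$ queries. Call a string in $\{0,1\}^\ell$ *sound* if, when the machine is run with these answers, every query answered by $1$ is a yes-instance. The true answer string is the lexicographically greatest sound string, because any greater string first departs from it by a false answer $1$. Soundness is in $\Sigma_2^p$ if the oracle is, and in $\mathrm{NP}^{\mathrm{PP}}$ if the oracle is.

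**Theorem 3.1.** *Let $Q$ be the predictive measure, and let $c\ge2$, $\alpha\in[0,1]$, a voting method $\Phi$ and a team quality function $S$ be arbitrary.*

*a) OPT$(\Phi,S)$ is $\Theta_3^p$-hard and PERFECT$(\Phi)$ is $\Sigma_2^p$-hard. It is $\Sigma_2^p$-hard even to distinguish instances where every $S$-optimal team is perfect from instances where no team classifies any testing object properly.*

*b) If $\alpha>1/c$, it is $\Sigma_2^p$-hard to decide whether the $S$-optimal teams classify a given object properly, even when the testing table is the training table.*

**Proof:**
Consider first one sentence $\psi=\exists x\,\forall y\ \neg\varphi(x,y)$ as in (F1). Introduce attributes $x_j,\bar x_j$ for each existential variable, $y_j$ for each universal variable, and two further attributes $a,b$. Identify each attribute with the indicator of its membership in $R$.

Let $\pi=\sum_j(x_j+\bar x_j-1)^2$. Let $\eta$ be the number of clauses of $\varphi$ that are false under the indicators $x_j,y_j$. Define
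$$g_\psi=3\pi+(1-b)\Big(3-a+\sum_jy_j\Big)+b\,(a+3\eta).$$
This polynomial has degree at most $4$. Substituting $1-\nu_{\{u\}}$ for each indicator $u$ and using $\nu_H\nu_{H'}=\nu_{H\cup H'}$ brings it to the form required in Lemma 2.1.

For an assignment $x$, let $R_x$ consist of $a$ and of the attribute $x_j$ or $\bar x_j$ selected by each bit of $x$. Then $g_\psi(R_x)=2$.

*If $x$ is a witness for $\psi$, every other set comparable with $R_x$ under inclusion has cost above $2$.* Indeed, a set without $b$ has cost at least $2$, with equality only for the pairwise incomparable sets $R_{x'}$. A comparable set containing $b$ is a superset of $R_x$, so its cost is $1+3\pi+3\eta$. If $\pi=0$, it encodes the same $x$, and then $\eta\ge1$. Its cost is thus at least $4$.

Now take sentences $\psi_1,\dots,\psi_r$ on disjoint attribute sets $A_1,\dots,A_r$. Apply Lemma 2.1 to $g=\sum_i g_{\psi_i}$, with any probes. We claim that for each $i$ the following are equivalent:

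1. $\psi_i$ is true;
2. some approximate reduct contains $a_i$;
3. some approximate reduct omits $b_i$.

Let $R$ be an approximate reduct. By Lemma 2.1, $R$ is nonempty and no nonempty set comparable with $R$ has lower cost. If $R$ contained both $a_i$ and $b_i$, removing $a_i$ would lower the cost. So 2 implies 3.

Suppose $b_i\notin R$. Then $a_i\in R$, since otherwise adding it would lower the cost. Similarly, $R\cap A_i$ contains no $y_j$, and it contains exactly one attribute of each pair $x_j,\bar x_j$. Thus $R\cap A_i=R_x$ for some $x$. If some $y$ satisfied $\varphi_i(x,y)$, adding $b_i$ and the true variables of $y$ would lower $g_{\psi_i}$ from $2$ to $1$. So 3 implies 1.

Finally, let $x$ be a witness for $\psi_i$. Among the sets $R$ with $R\cap A_i=R_x$, choose one with the greatest $Q$ and, subject to this, the fewest elements. By Lemma 2.1b), every other part $R\cap A_h$ minimizes $g_{\psi_h}$. Let $R'\ne R$ be nonempty and comparable with $R$.

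- If $R'\cap A_i=R_x$, the inequality required by Definition 2.2 holds by the choice of $R$.
- Otherwise $g(R')>g(R)$, so $Q(R')<Q(R)$.

Also $Q(\emptyset)<Q(R)$. Hence $R$ is an approximate reduct containing $a_i$, which proves the claim.

For a), use for each $i$ the one-object probe $(A\setminus\{b_i\},1)$. The testing objects are the reference vectors $z_i$ of these probes, each with decision $1$. By $(*)$, an agent votes $1$ on $z_i$ if it omits $b_i$, and abstains otherwise.

No agent ever votes wrongly. Hence, whatever $\Phi$ is, $e(T)=0$ for every team, and an object is classified properly iff some member votes on it. By the first condition on $S$, an optimal team classifies properly exactly those $z_i$ for which $\psi_i$ is true. The case $r=1$ gives both $\Sigma_2^p$-hardness statements.

Given a $\Theta_3^p$ computation with $\ell$ queries, let $\psi_i$, for $1\le i\le2^\ell$, express that some sound string has binary value at least $i-1$. The number of true sentences determines the true answer string, and hence the result of the computation.

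For b), take $r=1$ and the single probe $(A\setminus\{a\},0),\dots,(A\setminus\{a\},c-1)$. By $(*)$ and Lemma 2.1c), every class of a nonempty $R$ either has one decision or has all decisions equally often. Rules of the latter kind are removed, because $1/c<\alpha$. So no agent votes wrongly on a training object. An agent votes on the objects of the probe iff it contains $a$. As before, the optimal teams classify these objects properly iff $\psi$ is true. □

Part b) is the setting of the proof in [16], where one table serves for training and testing. Part a) shows that, unless the polynomial hierarchy collapses, the optimal accuracy cannot be approximated within any factor in polynomial time, even with a SAT oracle.

## 4. Dependence on the voting method

**Definition 4.1.** A **counting method** is a voting method that depends only on the numbers of votes cast for the $c$ decisions. It is **efficient** if it is computable in polynomial time from these numbers written in binary. It is **monotone** if a winning decision still wins after votes for it are added or votes for other decisions are removed.

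Let $\Phi$ be monotone, and let $o\in\mathbb N^{c-1}$ list the numbers of votes for the decisions other than $v$. The **quorum** $f_v(o)$ is the least number of votes with which $v$ wins against $o$, or $\infty$ if $v$ cannot win. It is nondecreasing in $o$, and $f_v(0)=1$. Put
$$q(t)=\max\{f_v(o):\ 0\le v<c,\ \ \|o\|_\infty\le t,\ \ f_v(o)<\infty\}.$$
For example, $q(t)=1$ for the unanimity rule, under which any disagreement leaves the object unrecognized. For plurality voting with ties unrecognized, $q(t)=t+1$.

The set $\{o:f_v(o)<\infty\}$ is closed downwards. By Dickson's lemma [2], its complement has finitely many minimal elements, so the set is a finite union of boxes $\{o\le\beta\}$ with $\beta\in(\mathbb N\cup\{\infty\})^{c-1}$. Consequently,
$$q(t)=\max_{(v,\beta)}f_v(\min(\beta,t)),\tag{2}$$
where $(v,\beta)$ runs over a fixed finite list and the minimum is taken coordinatewise.

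**Theorem 4.1.** *Let $\Phi$ be an efficient monotone counting method, and let $Q$ be the predictive measure.*

*a) If $q(t)=O(t^{1-\varepsilon})$ for some $\varepsilon>0$, then PERFECT$(\Phi)$ is $\Sigma_2^p$-complete and OPT$(\Phi,S_0)$ is $\Theta_3^p$-complete.*

*b) If $t/(\log t)^C\le q(t)\le t^C$ for some constant $C$ and all large $t$, then PERFECT$(\Phi)$ is $\mathrm{NP}^{\mathrm{PP}}$-complete and OPT$(\Phi,S_0)$ is $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$-complete. The same holds for the classical measure.*

We need three lemmas. The first provides a large pool of agents whose votes can be prescribed.

Given a set $\Gamma$ of at least two *types* and $n\ge1$, consider abstract agents $(\gamma,z)\in\Gamma\times\{0,1\}^n$. A **cell** is the set of agents of one type whose string $z$ has prescribed values at some positions. Reading $z$ as a number, every interval of agents of one type is a disjoint union of at most $2n$ cells.

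A **ballot** consists of a decision $v$ and pairwise disjoint cells, each labelled with a decision. Agents in a cell vote for its label, and all other agents abstain. A team **wins** the ballot if $\Phi$ returns $v$.

**Lemma 4.1.** *Given $\Gamma$, $n$ in unary and a list of ballots, one can construct in polynomial time an instance with the following properties, for both quality measures. Its approximate reducts correspond bijectively to $\Gamma\times\{0,1\}^n$. Its testing objects correspond to the ballots, and a team classifies an object properly iff it wins that ballot.*

**Proof:**
Let $A$ be the disjoint union of $H_0=\Gamma$ and the pairs $H_j=\{z_j,\bar z_j\}$, for $1\le j\le n$. Identify abstract agents with *transversals*, the sets containing exactly one attribute of each $H_j$.

For a cell, obtain $B$ from $A$ by deleting the other types and the attributes that contradict the prescribed values. A transversal belongs to the cell iff it is contained in $B$. For each ballot, form a probe with one pair $(B,\text{label})$ per cell. Its reference vector, with decision $v$, is the testing object. Apply Lemma 2.1 to
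$$g(R)=|R|+2\sum_{j}\nu_{H_j}(R),\qquad\text{where } |R|=|A|-\sum_{u\in A}\nu_{\{u\}}(R).$$

Every proper subset and every proper superset of a transversal has greater cost. Any other nonempty set can be made cheaper, either by adding an attribute of a missed $H_j$ or by removing one of two attributes of the same $H_j$. So, for the predictive measure, the approximate reducts are exactly the transversals.

The cells of a ballot are disjoint. By $(*)$, a transversal therefore separates all objects of each probe, and it votes as prescribed.

Together with Lemma 2.1c), this also shows that a set discerns all objects with different decisions iff it meets every $H_j$. Thus the classical reducts are the transversals as well. The classical measure is positive on them and zero elsewhere, so they are exactly its approximate reducts. □

The second lemma shows that a nearly linear quorum already suffices for exact counting.

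**Lemma 4.2.** *Let $\Phi$ satisfy the assumptions of Theorem 4.1b). Given $K\ge1$ in binary, one can compute in polynomial time a number $L$ with the following properties. Let $2^n\ge L$, and call the first $L$ agents of a reserved type anchors.*

*a) There is a list of ballots which a team wins simultaneously iff it contains all anchors.*

*b) Let $0\le K'\le K$, and let $Z$ be a disjoint union of cells of other types. There are two ballots such that a team $T$ containing all anchors wins both iff $|T\cap Z|=K'$.*

*All these ballots are computable in polynomial time.*

**Proof:**
Finite quorums are polynomially bounded, so they can be computed by binary search. By (2), for any $t$ we can compute a pair $(v,o)$ attaining $q(t)$.

The growth assumptions give a constant $C'$ such that $s=(K+2)^{C'}$ satisfies $q(s)>\max(K,q(K))$. We will use at least $L_0=q(s)+(c-1)s$ anchors.

a) Put $t_0=0$, $s_i=\lfloor t_i/(c-1)\rfloor$ and $t_{i+1}=t_i+q(s_i)$. Let $L$ be the first $t_i$ that is at least $L_0$. The sequence is strictly increasing, and $t_{i+1}\ge t_i(1+(\log t_i)^{-C-1})$ once $t_i$ is large. Hence the number of steps is polynomial in $\log(K+2)$, and $L$ is polynomial in $K$.

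For step $i$, take $(v,o)$ attaining $q(s_i)$ and form a ballot with decision $v$. Disjoint intervals of anchors from $[0,t_i)$ cast the opposing votes $o$. The anchors in $[t_i,t_{i+1})$ vote for $v$. A team containing $[0,t_i)$ wins this ballot iff it contains all of $[t_i,t_{i+1})$. Induction on $i$ proves a).

b) Let $(v,o^*)$ attain $q(s)$. Both ballots have decision $v$. In the first, anchors cast the opposing votes $o^*$ and $q(s)-K'$ votes for $v$, and the agents of $Z$ vote for $v$. This ballot is won iff $|T\cap Z|\ge K'$.

For the second, put $o^0=\min(o^*,K)$. Then $f_v(o^0)\le q(K)<f_v(o^*)$. Move from $o^0$ to $o^*$ by unit steps, raising one coordinate after another. Only coordinates that are already at least $K$ are raised. Binary search along this path finds a point $o\le o^*$ and a decision $j\neq v$ with
$$o_j\ge K,\qquad f_v(o)<f_v(o+\mathbf e_j),$$
where $\mathbf e_j$ is the unit vector. Let anchors cast $f_v(o)$ votes for $v$ and the opposing votes $o-K'\mathbf e_j$. Let the agents of $Z$ vote for $j$. By monotonicity, this ballot is won iff $|T\cap Z|\le K'$. Each ballot uses at most $L_0$ anchors. □

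Part a) shows that every perfect team may be exponentially large in the number of attributes. An upper bound therefore needs a substitute for listing the team. The next lemma is an auxiliary tool for this purpose. It combines pigeonhole exchanges as in [3], the hybrid argument [17], and the minimax form of boosting [4] used for sample compression in [7].

Let $\sigma:\{0,1\}^n\to\{0,1\}^\Delta$, and write $\sigma(X)=\sum_{i\in X}\sigma(i)$. Reading strings as numbers, put $\omega(X)=\sum_{i\in X}2^i$. Let $k=O(\Delta\log(\Delta+1))$ be the least positive integer with $2^k\ge4(k+1)^\Delta$. Write $\mathrm{Ex}(F,Z)$ if there are $F'\subseteq F$ and $Z'\subseteq Z$ with
$$\sigma(F')=\sigma(Z'),\qquad\omega(F')<\omega(Z').$$
A **test** is a predicate of $i\in\{0,1\}^n$ of one of three forms: a constant; "$i=j$" for a fixed $j$; or $\mathrm{Ex}(F\cup\{i\},Z)$ for fixed sets $F,Z$ of size at most $k$.

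**Lemma 4.3.** *For all $X\subseteq I\subseteq\{0,1\}^n$ there is a list of $\ell=512k^4(n+1)$ tests such that the set $X'$ of elements of $I$ accepted by more than half of the tests satisfies $\sigma(X')=\sigma(X)$.*

**Proof:**
We may assume that $X$ minimizes $\omega$ among the subsets of $I$ with the same sum $\sigma$. Then $\mathrm{Ex}(F,Z)$ fails whenever $F\subseteq I\setminus X$ and $Z\subseteq X$, since otherwise replacing $Z'$ by $F'$ would decrease $\omega(X)$.

Regard tests as functions with values $\pm1$, and let $\chi$ be $1$ on $X$ and $-1$ on $I\setminus X$. Put $\theta=1/(16k^2)$. We show that for every distribution $\mu$ on $I$ some test $h$ has $\mathbb E_\mu[\chi h]\ge\theta$.

Let $\delta=2\mu(X)-1$. If $|\delta|\ge\theta$, a constant test works. Otherwise let $\mu_+$ and $\mu_-$ be $\mu$ conditioned on $X$ and on $I\setminus X$. If $h$ accepts with probabilities $h_+$ and $h_-$ under these distributions, then
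$$\mathbb E_\mu[\chi h]=h_+-h_-+\delta(h_++h_--1)\ge h_+-h_--\theta.$$
It suffices to obtain $h_+-h_-\ge1/(8k^2)$. If $\mu_+(j)\ge1/(8k^2)$ for some $j$, the test "$i=j$" does this.

Otherwise, draw $F$ and $Z$ by taking $k$ independent samples from $\mu_+$ for each. All $2k$ samples are distinct with probability at least $3/4$. Conditioned on this event and on $W=F\cup Z$, the set $F$ is a uniformly random $k$-element subset of $W$.

Suppose another $k$-element set $G\subseteq W$ has the same sum as $F$ and larger $\omega$. Then $F\setminus G$ and $G\setminus F$ witness $\mathrm{Ex}(F,Z)$. There are at most $(k+1)^\Delta$ possible sums, so $\mathrm{Ex}$ fails with conditional probability at most $(k+1)^\Delta/\binom{2k}{k}\le1/4$. Hence it holds with probability above $1/2$.

If the samples of $F$ come from $\mu_-$ instead, $\mathrm{Ex}$ never holds. Change their distribution one sample at a time. Some change alters the probability by at least $1/(2k)$. Fixing all the other samples suitably gives a test with $h_+-h_-\ge1/(2k)$, as required.

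By the minimax theorem, there is a distribution on tests with $\mathbb E_h[\chi(i)h(i)]\ge\theta$ for every $i\in I$. Draw $\ell$ tests from it independently. By Hoeffding's inequality, their majority fails to give $\chi(i)$ with probability at most $e^{-\ell\theta^2/2}<2^{-n}$. So some list is correct for all $i\in I$, and for this list $X'=X$. □

**Proof of Theorem 4.1:**

*Part a).* Hardness follows from Theorem 3.1. Let $T$ be $S_0$-optimal. For every properly classified object, with decision $v$ and opposing votes $o$, mark $f_v(o)\le q(|T|)$ members that vote for $v$. By monotonicity, the marked members alone still classify all these objects properly. Optimality gives
$$|T|\le m\,q(|T|).\tag{3}$$
Thus $|T|=O(m^{1/\varepsilon})$. A team of this size can be guessed, and its members can be verified in coNP. So PERFECT is in $\Sigma_2^p$. There are only polynomially many possible pairs $(p(T),|T|)$, and binary search finds the best one with $O(\log)$ queries to $\Sigma_2^p$.

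*Part b), upper bounds.* Identify subsets of $A$ with binary strings, and let $I$ be the set of approximate reducts. Let $\sigma(R)\in\{0,1\}^{mc+1}$ indicate the votes of $R$ on the $m$ testing objects, with last coordinate $1$. Then $\sigma(T)$ determines $|T|$ and the result of every vote.

Each test is an NP predicate, because $\sigma$ is computable in polynomial time and values of $\omega$ are compared by the largest element of the symmetric difference. Every list of tests therefore defines a team $T'\subseteq I$ whose membership problem is in $\mathrm P^{\mathrm{NP}}$. By (F3), $\sigma(T')$ is computable with a PP oracle. By Lemma 4.3, lists of polynomial length realize all attainable values of $\sigma(T)$.

Guessing the list shows that the existence of a team with $p(T)\ge p_0$ and $|T|\le t_0$ is in $\mathrm{NP}^{\mathrm{PP}}$. This covers PERFECT, and binary search solves OPT.

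*Part b), lower bounds.* Let $\varphi(x,y)$ be a CNF without tautological clauses, let $x\in\{0,1\}^r$, and let $k$ be given in unary. Call $x$ *good* if at least $2^k$ assignments $y$ satisfy $\varphi(x,y)$.

A PP predicate can be written as the acceptance of at least half of all random strings. Encoding the computation by a CNF, with uniquely determined auxiliary variables, expresses the predicate as goodness of $x$. By (F2), the existence of a good $x$ is thus $\mathrm{NP}^{\mathrm{PP}}$-hard. This is a form of E-MAJSAT [6]. Adding free variables to $y$ and increasing $k$ accordingly, we may assume $k\ge r$.

Apply Lemma 4.2 with $K=2^k$, and take $n=\max(k,\ r+|y|,\ \lceil\log_2L\rceil)$. Besides the anchor type, use a main type, a type $G$, and types $X_{i,j},Y_{i,j}$ for $1\le i\le r$ and $-1\le j\le k$. The last three symbols also denote the sets of all agents of these types.

Let $M$ be the cell of main agents with strings $(x,y,0,\dots,0)$. Let $M_i$ be its subcell where $x_i=1$, and $M^\zeta$ its subcell where the clause $\zeta$ is false. Write $[Z]=|T\cap Z|$. Using Lemma 4.2, force all anchors into the team and impose, for all $i$ and $\zeta$,
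$$[M]=2^k,\qquad[M^\zeta]=0,\tag{4}$$
$$[X_{i,j}]+[Y_{i,j}]=2^{\max(j,0)}\qquad(-1\le j\le k),\tag{5}$$
$$\sum_{l=-1}^{j-1}[X_{i,l}]+[Y_{i,j}]=2^j\qquad(0\le j\le k),\tag{6}$$
$$[M_i]+[Y_{i,k}]=2^k,\qquad[G]+\sum_{h=1}^r[Y_{h,r-h}]=2^r-1.\tag{7}$$
Each equation prescribes the number of members in a disjoint union of cells, and each right-hand side is at most $K$. Lemma 4.1 converts the resulting ballots into an instance of polynomial size.

Let $T$ be perfect. By (5), $\xi_i=[X_{i,-1}]$ is $0$ or $1$. Equations (5) and (6) give $[X_{i,j}]=\sum_{l<j}[X_{i,l}]$ for $j\geq0$. Hence
$$[X_{i,j}]=2^j\xi_i,\qquad[Y_{i,j}]=2^j(1-\xi_i)\qquad(j\ge0).$$
By (7), $[M_i]=2^k\xi_i$, and $[G]$ is the binary value $\langle\xi\rangle=\sum_i2^{r-i}\xi_i$.

By (4), all $2^k$ members of $T\cap M$ therefore have $x=\xi$ and satisfy $\varphi$. They are distinct, so $\xi$ is good. Moreover,
$$|T|\ge L+2^k+r\,2^{k+1}+\langle\xi\rangle.\tag{8}$$

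Conversely, let $\xi$ be good. Take the anchors, $2^k$ agents of $M$ that encode satisfying pairs $(\xi,y)$, and the numbers of agents of the other types prescribed above. This team is perfect and attains equality in (8).

So a perfect team exists iff a good $x$ exists. In that case the size of an $S_0$-optimal team determines the lexicographically least good $x$.

Finally, consider a $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$ computation, and apply (F2) to the soundness of its answer strings. Let $x$ consist of the bitwise complement of an answer string, followed by the witness given by (F2). A good $x$ exists, because the all-zero answer string is sound. The least good $x$ reveals the greatest sound string, and hence the result of the computation. □

The lower growth condition in b) is close to necessary for this construction. If $t/q(t)$ grows faster than every power of $\log t$, then (3) bounds the size of $S_0$-optimal teams by $2^{m^{o(1)}}$.

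Call a counting method **definable** if, for each $v$, the vote counts for which $v$ wins are described by a finite Boolean combination of conditions $F\ge0$ and $F\equiv0\pmod M$. Here the $F$ are integer polynomials in the counts and the moduli are constants. Definable methods are efficient. For them, the two cases of Theorem 4.1 leave no gap.

**Theorem 4.2.** *Let $\Phi$ be a definable monotone counting method, and let $Q$ be the predictive measure. Then $q(t)=\Theta(t^\rho)$ for some rational $\rho\ge0$, and the complexity is given by Table 1.*

| | PERFECT$(\Phi)$ | OPT$(\Phi,S_0)$ |
|---|---|---|
| $\rho<1$ | $\Sigma_2^p$-complete | $\Theta_3^p$-complete |
| $\rho\ge1$ | $\mathrm{NP}^{\mathrm{PP}}$-complete | $\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$-complete |

Table 1. Complexity of team selection.

**Proof:**
By (2), it suffices to determine the growth of each function $u(t)=f_v(\min(\beta,t))$. This function is finite, positive and nondecreasing. If it is bounded, its exponent is $0$. Suppose it tends to infinity.

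For large $t$, each coordinate of $\min(\beta,t)$ is a constant or equals $t$. The defining polynomials then become polynomials $F(x,t)$, where $x$ is the number of votes for $v$. Let $M\ge1$ be a common multiple of the moduli.

The decision $v$ wins at $x=u(t)$ but not at $x=u(t)-M$. All congruences have the same truth values at these two points. So one of the inequalities changes its truth value, and a nonzero polynomial $F$ from a fixed finite list has a real root $x\in[u(t)-M,u(t)]$.

By Puiseux's theorem [1], for large $t$ these roots lie on finitely many branches. Each branch is zero or is asymptotic to $at^\rho$ with $a\ne0$ and $\rho$ rational. Since $u(t)\to\infty$, only branches with $a>0$ and $\rho>0$ are relevant for large $t$. Hence
$$t^{\rho(t)}/C\le u(t)\le C\,t^{\rho(t)}$$
for a constant $C$, where $\rho(t)$ takes finitely many rational values.

As $u$ is nondecreasing, $\rho(t+1)\ge\rho(t)$ for all large $t$. So $\rho(t)$ is eventually constant. Table 1 now follows from Theorem 4.1. □

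By (F3), the problems in the second row lie outside the polynomial hierarchy unless it collapses.

For methods that treat all decisions alike, the criterion is simpler. Say that a method has a **veto** if there is a number $b$ such that no decision can win against $b$ or more opposing votes.

**Corollary 4.1.** *Let $\Phi$ be as in Theorem 4.2 and invariant under renaming of decisions. Then it belongs to the first row of Table 1 if it has a veto, and to the second row otherwise.*

**Proof:**
With a veto, only finitely many quorums are finite, so $q$ is bounded. Without a veto, monotonicity and symmetry make $f_v(t\mathbf e_j)$ finite for all $t$ and all $j\neq v$. This quorum exceeds $t$, since otherwise both $v$ and $j$ would win a tie of $t$ votes each. Hence $q(t)>t$ and $\rho\ge1$. □

Unanimity therefore belongs to the first row. Plurality, absolute majority and every rational supermajority quota below $1$ belong to the second.

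## 5. Conclusions

For the predictive measure, selecting an optimal team from all approximate reducts is $\Theta_3^p$-hard, whatever the voting method, the team quality function and the filtering threshold. This general bound is tight, since unanimity voting with $S_0$ attains it. For definable monotone methods, the growth of the quorum decides the exact complexity. A sublinear quorum gives $S_0$-optimal teams of polynomial size, while a linear or faster one allows exact counting and makes the problem hard for the whole polynomial hierarchy.

The exact complexity is left open for non-monotone methods, for methods that depend on the order of the agents, and for non-definable methods outside the two growth ranges of Theorem 4.1. The lower bound of Theorem 3.1 applies to all of them.

## References

[1] Basu S., Pollack R., Roy M.-F.: *Algorithms in Real Algebraic Geometry*. 2nd ed., Springer, 2006.

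[2] Dickson L.E.: "Finiteness of the odd perfect and primitive abundant numbers with n distinct prime factors". *American Journal of Mathematics* **35**, 1913, 413–422.

[3] Eisenbrand F., Shmonin G.: "Carathéodory bounds for integer cones". *Operations Research Letters* **34**, 2006, 564–568.

[4] Freund Y.: "Boosting a weak learning algorithm by majority". *Information and Computation* **121**, 1995, 256–285.

[5] Krentel M.W.: "The complexity of optimization problems". *Journal of Computer and System Sciences* **36**, 1988, 490–509.

[6] Littman M.L., Goldsmith J., Mundhenk M.: "The computational complexity of probabilistic planning". *Journal of Artificial Intelligence Research* **9**, 1998, 1–36.

[7] Moran S., Yehudayoff A.: "Sample compression schemes for VC classes". *Journal of the ACM* **63**(3), 2016.

[8] Nock R.: "Inducing interpretable voting classifiers without trading accuracy for simplicity: theoretical results, approximation algorithms, and experiments". *Journal of Artificial Intelligence Research* **17**, 2002, 137–170. Also arXiv:1106.1818.

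[9] Pawlak Z.: *Rough Sets: Theoretical Aspects of Reasoning about Data*. Kluwer, 1991.

[10] Skowron A., Rauszer C.: "The discernibility matrices and functions in information systems". R. Słowiński (ed.): *Intelligent Decision Support*. Kluwer, 1992, 331–362.

[11] Ślęzak D., Stawicki S.: "The problem of finding the simplest classifier ensemble is NP-hard – a rough-set-inspired formulation based on decision bireducts". *Proc. of IJCRS 2020*, Springer, 2020.

[12] Stockmeyer L.J.: "The polynomial-time hierarchy". *Theoretical Computer Science* **3**, 1976, 1–22.

[13] Tamon C., Xiang J.: "On the boosting pruning problem". *Proc. of ECML 2000*, Springer, 2000, 404–412.

[14] Toda S.: "PP is as hard as the polynomial-time hierarchy". *SIAM Journal on Computing* **20**, 1991, 865–877.

[15] Torán J.: "Complexity classes defined by counting quantifiers". *Journal of the ACM* **38**(3), 1991.

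[16] Wróblewski J.: "Ensembles of classifiers based on approximate reducts". *Fundamenta Informaticae* **47**(3–4), 2001, 351–360.

[17] Yao A.C.: "Theory and applications of trapdoor functions". *Proc. of FOCS 1982*, 80–91.
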